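# Geometric rollouts for stepped-wedge trials with time-varying effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the effect of an intervention changes with exposure time, the time-averaged treatment effect (TATE) can be estimated without bias, at a precision that depends heavily on when clusters start. We study how to allocate clusters to start periods and a wait-list. The setting is the Hussey–Hughes model with known variance components, equal cluster-period sizes, a common baseline period, continuous allocation shares and no cap on rollout speed. For every number of periods $T\ge3$ and every nonnegative correlation, we give an explicit design whose variance for TATE is at most $7/6$ of the minimum. It wait-lists 46–50% of clusters and starts the rest so that the number treated grows geometrically. With Gaussian outcomes the same guarantee holds, in worst-case mean squared error, against adaptive rollouts and nonlinear estimators. We find exactly optimal designs under three other models for calendar time: known period effects, period effects specific to matched pairs, and a linear trend with fixed cluster effects. For the first two we also obtain the whole robustness–precision frontier, optimised over designs. Relative to the best design for a constant effect, the smallest variance inflation needed to estimate TATE is always below $2.47$. In long trials with positive correlation it lies between $2.04$ and $2.17$.

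## 1 Introduction

Stepped-wedge trials randomise the period in which each cluster starts an intervention. They are usually analysed with the immediate-treatment (IT) model, in which the effect is constant after the start (Hussey and Hughes, 2007). If the effect depends on exposure time, the IT estimate can be far from TATE. The exposure-time indicator (ETI) model removes this bias by fitting one effect per exposure time (Kenny et al., 2022). The change can double or triple the required sample size, and Kenny et al. (2026) left optimal design for such estimands open.

For a constant effect the allocation problem is solved (Lawrie et al., 2015; Girling and Hemming, 2016). For TATE, Lee and Cheung (2024) compared four given designs. Halkiewicz and Alexeev (2026) introduced the adequacy radius, which measures how much heterogeneity an analysis tolerates, and a frontier that trades it against precision. Their numerical search with five periods favoured hybrids that wait-list 42–54% of clusters and start the others early. They note that their conclusions about ETI cost and ETI-optimal designs are computational.

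We ask how small the variance for TATE can be made, for any trial length and correlation, and what rollout achieves it. Under the assumptions of Section 2 the answers are these.

1. *One explicit design is always nearly optimal.* With unrestricted period effects, the geometric hybrid has at most $7/6$ of the minimum variance. The lower bound behind this statement also covers adaptive rollouts with Gaussian outcomes (Theorem 1).
2. *Three other models for calendar time can be solved exactly.* The geometric rollout is optimal when period effects are known. With half of the clusters wait-listed, it is optimal when period effects differ between matched pairs (Theorem 2). A second explicit hybrid is optimal under a linear trend with fixed cluster effects (Theorem 3).
3. *The frontier is traced by removing early starters.* This is exact for known or pair-specific period effects, and within a factor $4/3$ for unrestricted common period effects (Theorem 4).
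4. *The cost of robustness is bounded, but in long trials with positive correlation it exceeds two* (Corollary 1). If rollout speed is capped at a fixed multiple of that of the balanced wedge, the cost is unbounded (Proposition 1).

Some of the tools are classical. Lemma 1 is the easy half of Elfving's (1952) duality. The quantity $I_L$ and the vector $c$ below come from the constant-effect optimum of Girling and Hemming (2016). Reduction to a least favourable one-dimensional submodel is standard (Donoho, 1994; Armstrong and Kolesár, 2018). The new step is a factorisation, Lemma 2, which produces both the designs and the lower bounds.

We do not find the exact minimiser under unrestricted common period effects; there the result is the factor $7/6$. Section 2 fixes the model. Sections 3 and 4 give the designs, Section 5 treats the cost of robust analysis, and Section 6 gives numerical examples. All proofs are in Appendix A.

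## 2 Designs, model and estimands

### 2.1 Designs

There are $G$ clusters, each observed in periods $1,\dots,T$ with equal cluster-period sizes. We assume $T\ge3$ and put $L=T-1$. Sequence $k\in\{0,\dots,L\}$ is treated in the last $k$ periods. Thus period 1 is a baseline, $k=L$ starts first, and $k=0$ is the wait-list. A design is a probability vector $(p_0,\dots,p_L)$ of shares, which we treat as continuous.

### 2.2 Model and estimand

For a curve $y=(y_1,\dots,y_L)$, put $y_e=0$ for $e\le0$. Let $f_k(y)\in\mathbb R^T$ have entry $y_{k-T+t}$ in period $t$. The vector of period means of a cluster $i$ in sequence $k$ is
$$Y_i=\mu+\alpha_i\mathbf 1+f_k(\theta)+\varepsilon_i .$$
Here $\theta$ is the unrestricted effect curve. The period effects $\mu$ are common to all clusters and unrestricted, unless we say otherwise. The $\varepsilon_{it}$ and $\alpha_i$ are independent and centred, with variances $1$ and $\phi$. We take $\phi\in[0,\infty]$ as known, and $\phi=\infty$ means fixed cluster effects.

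The target is $\tau(\theta)=L^{-1}\sum_e\theta_e$. Heterogeneity is measured by $s(\theta)=\{L^{-1}\sum_e(\theta_e-\tau(\theta))^2\}^{1/2}$.

### 2.3 Analyses and exposure weights

Put $\gamma=\phi/(1+T\phi)\in[0,1/T]$ and
$$\langle a,b\rangle=\sum_ta_tb_t-\gamma\sum_ta_t\sum_tb_t,\qquad \|a\|^2=\langle a,a\rangle .$$
The matrix of this form is the inverse covariance of $Y_i$, or the centring projection if $\phi=\infty$. Every linear estimator (free of the cluster effects, if they are fixed) can therefore be written as $\sum_i\langle b_i,Y_i\rangle$, with variance $\sum_i\|b_i\|^2$.

We require the expectation of a linear estimator to be free of the unknown period effects. It then equals $W^\top\theta$, where $W$ is the vector of *exposure weights*. The estimator is unbiased for TATE exactly when $W=\mathbf 1/L$. In a given design the best such estimator is the generalised least squares (GLS) fit of the ETI model. Write $V^*$ for the infimum of $G\operatorname{Var}$ over all designs and unbiased linear estimators.

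**Lemma 1 (Covering bound).** *Suppose $\|f_k(y)-c\|^2\le A$ for $k=0,\dots,L$. In any design, a linear estimator whose expectation is unchanged when $c$ is added to $\mu$ satisfies $G\operatorname{Var}\ge(W^\top y)^2/A$.*

## 3 The geometric hybrid

### 3.1 A factorisation

Define
$$N_k=k(1-\gamma k),\qquad I_k=\frac{N_k}4+\frac{\gamma^2k(k^2-1)}{12},\qquad \zeta=\frac{1+\gamma}{1-\gamma}.$$
Let $n$ be the largest $k\le L$ with $\gamma(2k-1)\le1$, and put $N=N_n=\max_{k\le L}N_k$. Then $n\ge T/2$, and $n=L$ exactly when $T=3$ or $(T-3)\phi\le1$.

For a curve $y$ write
$$C_e=y_1+\dots+y_e,\qquad \psi_e=y_e-\gamma(C_e+C_{e-1}).$$
For $h\le L$, let $c^{(h)}\in\mathbb R^T$ have entry $\frac12+\gamma(\frac{h-1}2-j)$ in period $T-j$ for $0\le j<h$, and zero elsewhere. From now on $c=c^{(L)}$.

**Lemma 2 (Factorisation).** *We have $\|c^{(h)}\|^2=I_h$ and $I_L\le N/3$. For any curve $y$ and $1\le l\le k\le h\le L$, the vectors $f_k=f_k(y)$ satisfy*
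$$\|f_k\|^2-\|f_{k-1}\|^2=y_k\psi_k,\tag{1}$$
$$\|f_k-f_l\|^2-\|f_{k-1}-f_{l-1}\|^2=(y_k-y_l)(\psi_k-\psi_l),\tag{2}$$
$$\|f_k-c^{(h)}\|^2-\|f_{k-1}-c^{(h)}\|^2=(y_k-1)\psi_k.\tag{3}$$

By (3), a curve has two ways to keep its shifts on the sphere about $c$. One is $y_k=1$, which gives the constant-effect theory. Lemma 1 then yields $G\operatorname{Var}\ge1/I_L$ for the IT analysis. Equality holds for the design with $p_k=\gamma$ for $0<k<L$ and $p_0=p_L$, whose mean treatment vector is $c$.

The other way is $\psi_k=0$, that is, $C_k=\zeta C_{k-1}$. A cumulative effect can grow geometrically without moving further from $c$. This is the source of the cost of estimating TATE.

### 3.2 The design and its guarantee

Let $X_k=k$ for $k\le n$ and $X_k=n\zeta^{k-n}$ for $k\ge n$. Define the curve $x$ by $x_e=X_e-X_{e-1}$. Put
$$P_k=1\ \ (k\le n),\qquad P_k=\frac{N}{\gamma X_kX_{k-1}}\ \ (n<k\le L),\qquad P_{L+1}=0.$$

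**Definition 1.** The *geometric rollout* has shares $\pi_k=P_k-P_{k+1}$ for $k=n,\dots,L$. With
$$\chi=\sum_{k,l}\pi_k\pi_l\Big(\zeta^{|k-l|}-\frac{|k-l|}N\Big),\qquad q=\frac{\sqrt\chi}{1+\sqrt\chi},$$
the *geometric hybrid* has $p_0=q$ and $p_k=(1-q)\pi_k$.

The number of treated clusters is multiplied by $\zeta^2$ in each period of the rollout, except that the last factor may be smaller. No cluster starts after period $T/2+1$. If $n=L$, the hybrid is the equally allocated parallel design with baseline.

Define
$$V_0=\frac{X_L^2}{L^2N},\qquad V_+=(1+\sqrt\chi)^2V_0 .$$
For $n\le h\le L$ put $a_h=\frac12+\sqrt{I_h/N_h}$. Call $h$ *admissible* if
$$(2\gamma h-1-\gamma)\,a_h\le\gamma(1+\gamma)(h-1)/2 .$$
The value $h=n$ always is. Set
$$B_h=\frac{(h\,a_h\,\zeta^{L-h})^2}{L^2I_L},\qquad V_-=\max_{h\text{ admissible}}B_h .$$

**Theorem 1 (Unrestricted period effects).** *Let $T\ge3$ and $0\le\phi\le\infty$.*

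*(i) The geometric hybrid has $2\sqrt3-3\le q\le\frac12$. With $\bar Y_k$ the mean over sequence $k$, the estimator*
$$\hat\tau=\frac{X_L}{LN}\sum_{k=n}^L\pi_k\,\langle f_k(x),\bar Y_k-\bar Y_0\rangle$$
*is unbiased for TATE and has $G\operatorname{Var}=V_+$. The GLS fit of the ETI model does at least as well.*

*(ii) $V^*\ge V_-$. Suppose further that the errors and random effects are Gaussian, and let the clusters starting in each period be chosen by any rule based on earlier outcomes. Then every estimator $\tilde\tau$ has $\sup G\,\mathbb E(\tilde\tau-\tau)^2\ge V_-$, where the supremum is over $\theta$, $\mu$ and any fixed cluster effects.*

*(iii) $V_+\le\frac76V_-$. Hence $\frac67V_+\le V^*\le V_+$.*

Since $2\sqrt3-3>0.46$, the wait-list share hardly depends on $T$ or $\phi$. For a particular trial, $V_-/V_+$ is a sharper guarantee than $6/7$.

## 4 Exactly optimal designs

### 4.1 Known and pair-specific period effects

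Period effects may be regarded as known when routine data supply very many untreated clusters. At the other extreme, clusters may be matched in $G/2$ pairs, each with its own unrestricted $\mu$. A design then assigns a pair of sequences to each pair of clusters.

**Theorem 2 (Exact optimality).** *Let $T\ge3$ and $0\le\phi\le\infty$. Minimise $G\operatorname{Var}$ over designs and linear estimators unbiased for TATE.*

*(i) With known period effects the minimum is $V_0$, and the geometric rollout attains it.*

*(ii) With pair-specific period effects the minimum is $4V_0$. It is attained by wait-listing one cluster in each pair and allocating the partners by the geometric rollout. If $\gamma(2n-1)\ne1$, no other design attains it.*

### 4.2 A linear trend

For admissible $h$, define the curve $y^{(h)}$ by
$$y_e=a_h+\gamma\Big(e-\frac{h+1}2\Big)\ \ (e\le h),\qquad C_e=\zeta C_{e-1}\ \ (e>h).\tag{4}$$
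It rises linearly and then geometrically. These curves give the lower bound of Theorem 1, and under a linear trend that bound is attained.

**Theorem 3 (Linear trend, fixed cluster effects).** *Let $T\ge3$ and $\phi=\infty$, and let $\mu_t$ be an unknown linear function of $t$. The minimum of $G\operatorname{Var}$ over designs and linear estimators unbiased for TATE is $V_-$.*

*To attain it, take the largest admissible $h$, put $y=y^{(h)}$, and set $\lambda_e=y_e-\gamma C_e-(1-\gamma)/2$. Let $Q_e=1$ for $e\le h$, $Q_{L+1}=0$, and*
$$Q_{e+1}=\frac{\lambda_e\,Q_e}{\lambda_e+y_{e+1}-y_e-\gamma}\qquad(h\le e<L).$$
*An optimal design is*
$$p_0=1-\frac{2I_L}{2I_h+\sqrt{I_hN_h}}>0,\qquad p_k=(1-p_0)(Q_k-Q_{k+1})\quad(k\ge1).$$

So with fixed cluster effects and optimal allocation, assuming a linear trend saves at most one-seventh of the clusters. Kenny et al. (2026) observed a similar insensitivity in simulations of standard wedges.

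## 5 The cost of robust analysis

### 5.1 The frontier optimised over designs

For an estimator with $\mathbf 1^\top W=1$, put $\Gamma=\{L\sum_e(W_e-1/L)^2\}^{1/2}$. Its bias is at most $\Gamma s(\theta)$ in absolute value, and its adequacy radius at planned power is proportional to $1/\Gamma$ (Halkiewicz and Alexeev, 2026). Their frontier fixes the design.

Let $F(g)$ be the infimum of $G\operatorname{Var}$ over both designs and linear estimators with $\mathbf 1^\top W=1$ and $\Gamma\le g$. Define $F_0$ and $F_{\rm pair}$ in the same way for known and pair-specific period effects.

For $0\le\eta<1$ put $P_k^\eta=\max(P_k,\eta)$. The shares $(P_k^\eta-P_{k+1}^\eta)/(1-\eta)$ describe the geometric rollout with its earliest fraction $\eta$ removed. Let $x^\eta$ be the curve $y$ with $y_1=1$ and
$$P^\eta_{e+1}(y_{e+1}-\gamma C_e)=P^\eta_e(y_e-\gamma C_e),\qquad 1\le e<L.\tag{5}$$
With $s_\eta=s(x^\eta)$, set
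$$D_\eta=\frac{(1-\eta)N+\eta Ls_\eta^2}{\tau(x^\eta)},\qquad \Gamma_\eta=\frac{\eta Ls_\eta}{D_\eta}.$$

**Theorem 4 (Frontier).** *Let $T\ge3$ and $0\le\phi\le\infty$.*

*(i) $F_0(\Gamma_\eta)=(1-\eta)^2N/D_\eta^2$, attained by the truncated rollout. The values $\Gamma_\eta$ cover $[0,\sqrt{(L-n)/n})$, and $F_0(g)=1/N$ for $g\ge\sqrt{(L-n)/n}$.*

*(ii) $F_{\rm pair}=4F_0$.*

*(iii) $3F_0\le F\le4F_0$.*

### 5.2 The smallest possible inflation

The best IT design has $G\operatorname{Var}=1/I_L$. Hence $I_LV^*$ is the variance inflation that remains when each analysis is given its own optimal design.

**Corollary 1 (Cost of robustness).** *For all $T\ge3$ and $0\le\phi\le\infty$, $I_LV^*<\mathrm e^2/3<2.47$. For fixed $\phi\in(0,\infty]$,*
$$2.04<\liminf_{T\to\infty}I_LV^*\le\limsup_{T\to\infty}I_LV^*<2.17 .$$

The bounded cost depends on a substantial first step.

**Proposition 1 (Rollout cap).** *If $p_k\le K/L$ for all $k\ge1$, then whatever the wait-list share, every linear estimator unbiased for TATE has*
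$$G\operatorname{Var}\ge\frac1{KL}\sum_{j=1}^L\frac1j .$$
*In contrast, $V_+<4\mathrm e^2/L$.*

The balanced wedge has $K=1$. Its efficiency for TATE therefore tends to zero as $T\to\infty$, although this bound shows only a logarithmic decline.

## 6 Illustration

Table 1 evaluates the formulas in three settings searched numerically by Halkiewicz and Alexeev (2026). The last is their calibration to a trial of weekend allied-health services.

**Table 1.** The geometric hybrid and its guarantee. Variances are relative to the IT variance of the balanced complete wedge. "Search" is their best integer design without a cap, with 24, 24 and 12 clusters.

| $T$ | $\phi$ | Shares starting in periods 2, 3, 4 | Wait-list | $V_-$ | Search | $V_+$ | $V_-/V_+$ |
|---|---|---|---|---|---|---|---|
| 5 | 2 | 0.299, 0.220, 0 | 0.481 | 1.17 | 1.21 | 1.27 | 0.918 |
| 5 | 10 | 0.246, 0.276, 0 | 0.478 | 1.30 | 1.34 | 1.41 | 0.924 |
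| 7 | 13.5 | 0.173, 0.132, 0.223 | 0.472 | 1.50 | 1.54 | 1.61 | 0.932 |

Each searched value lies between the bounds. By Corollary 1, costs as low as these are a feature of short trials.

## 7 Discussion

### 7.1 Implications for design and analysis plans

A team targeting TATE can compute the geometric hybrid and its guarantee from $T$ and a planning value of $\phi$. With random cluster effects, a wrong planning value changes the variance of $\hat\tau$ but does not bias it. Under the Gaussian model, adapting the rollout to interim outcomes can lower worst-case mean squared error by at most one-seventh relative to this fixed design.

### 7.2 Relation to existing work

For one given trial, the $c$-optimality algorithms reviewed by Watson et al. (2023) can compute an allocation. Our results hold across trial lengths and correlations. Xiong et al. (2024) optimise a trace criterion for lagged effects, and Basse et al. (2023) derive minimax allocations under a randomisation-based loss. Li et al. (2026) allocate clusters for within-period exposure contrasts with censored outcomes. Hooper and Girling (2026) choose which cluster-periods to observe under a constant effect. None of these four concerns the GLS variance of TATE.

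### 7.3 Limitations

The results assume exchangeable correlation of the cluster-period means and an effect that depends on exposure time alone. They concern TATE over the full horizon. Rounding shares to whole clusters and estimating $\phi$ are not covered. The geometric hybrid may exceed a trial's rollout capacity, and we have not optimised under a cap. It also withholds the intervention from nearly half of the clusters until follow-up ends.

## Appendix A. Proofs

**Proof of Lemma 1.** Let $k_i$ be the sequence of cluster $i$. Invariance gives $W^\top y=\sum_i\langle b_i,f_{k_i}(y)-c\rangle$. Apply Cauchy–Schwarz. ∎

**Proof of Lemma 2.** Since $\|f_k\|^2=\sum_{e\le k}y_e^2-\gamma C_k^2$, (1) holds. Applying (1) to the curve $e\mapsto y_e-y_{e-(k-l)}$ gives (2).

The entries of $c^{(h)}$ sum to $h/2$, and their squares sum to $h/4+\gamma^2h(h^2-1)/12$. Hence $\|c^{(h)}\|^2=I_h$. For $k\le h$,
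$$2\langle f_k,c^{(h)}\rangle=\sum_{e\le k}y_e\{1-\gamma(2k-2e+1)\}=\psi_1+\dots+\psi_k,\tag{6}$$
as one sees by differencing in $k$. With (1) this gives (3).

If $n=L$, then $\gamma\le1/(2L-1)$, so $I_L/N\le\frac14+\frac{L+1}{12(2L-1)}\le\frac13$. If $n<L$, put
$$\sigma=1-2\gamma n\in[-\gamma,\gamma),\quad \ell=1-\gamma L\ge\gamma,\quad N_*=\frac{1-\gamma^2}{4\gamma},\quad d=\frac{\ell(\ell^2-\gamma^2)}{1-\gamma^2}\ge0 .$$
Expanding the definitions gives
$$N=\frac{1-\sigma^2}{4\gamma}\ge N_*,\qquad I_L=\frac{N_*(1-d)}3,\tag{7}$$
so again $I_L\le N/3$. ∎

We keep the notation of (7) below. The next lemma serves Theorems 1, 2 and 4.

**Lemma 3.** *The sequence $P_k$ is nonincreasing, and $x^0=x$. For $0\le\eta<1$, put $y=x^\eta$, $f_k=f_k(y)$ and $\pi_k^\eta=P_k^\eta-P_{k+1}^\eta$.*

*(a) For all $0\le k,l\le L$, $\|f_k-f_l\|^2\le N$ and $\|f_k-c\|^2\le I_L$. If $\pi_k^\eta>0$, then $\|f_k\|^2=N$.*

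*(b) The statistic $\sum_k\pi_k^\eta\langle f_k,\bar Y_k-\mu\rangle$ has exposure weights $w$ such that $w_e+\eta y_e$ is constant in $e$ and $w^\top y=(1-\eta)N$.*

*Proof.* If $n<L$, the inequality $\gamma(2n+1)>1$ is equivalent both to $P_{n+1}<1$ and to $x_{n+1}>1$. So $P$ is nonincreasing and $x$ is nondecreasing. For $y=x$ and $\eta=0$, (5) is trivial when $e<n$. When $e\ge n$ both sides equal $N/X_e>0$. Thus $x^0=x$. For this curve, $\psi_e=1-\gamma(2e-1)\ge0$ for $e\le n$, and $\psi_e=0$ afterwards.

(a) Let $j\ge n$ be the last index with $P_j>\eta$. Then $\pi^\eta$ is supported in $\{n,\dots,j\}$, and $y_e=x_e$ for $e\le j$. If $j<L$, (5) gives $y_j<y_{j+1}\le x_{j+1}$, and $y$ is constant from $j+1$ on. Hence $\psi_{j+1}\le0$, and $\psi$ decreases afterwards.

So $y$ is nondecreasing, $\psi$ is nonincreasing, and $(y_e-1)\psi_e\le0$ for all $e$. By (1), $\|f_k\|^2\le N$, with equality for $n\le k\le j$. By (2), $\|f_k-f_l\|^2\le\|f_{k-l}\|^2$ for $k\ge l$. By (3), $\|f_k-c\|^2\le\|c\|^2=I_L$.

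(b) We have $w_e=\sum_{k\ge e}\pi_k^\eta(y_e-\gamma C_k)$. Therefore
$$w_e+\eta y_e=P_e^\eta y_e-\gamma\sum_{k\ge e}\pi_k^\eta C_k .$$
Equation (5) says exactly that the successive differences of the right side vanish. Finally, $w^\top y=\sum_k\pi_k^\eta\|f_k\|^2=(1-\eta)N$. ∎

**Proof of Theorem 1(i).** Lemma 3(b) with $\eta=0$ gives $w_e=N/X_L$, so $\hat\tau$ is unbiased.

Let $n\le k\le k+j\le L$. Then $j<n$, because $2n>L$. Splitting the sum at $e=n$ gives
$$\langle f_k(x),f_{k+j}(x)\rangle=(X_{n+j}-X_j)+\zeta^j\Big(\sum_{e=n+1}^kx_e^2-\gamma X_k^2\Big)=N\zeta^j-j .$$
Hence $\bar f=\sum_k\pi_kf_k(x)$ has $\|\bar f\|^2=\chi N$, and
$$G\operatorname{Var}\hat\tau=V_0\Big(\frac1{1-q}+\frac\chi q\Big)=V_+ .$$
The triangle inequality gives $\chi\le1$. By (6), $\langle\bar f,c\rangle=N/2$, so $\chi\ge N/(4I_L)\ge3/4$. The bounds on $q$ follow. ∎

**Proof of Theorem 1(ii).** Let $h$ be admissible and $y=y^{(h)}$. Since $a_h\ge1$, every $y_e$ exceeds $1/2$. For $e<h$ this gives $\psi_{e+1}-\psi_e=\gamma(1-y_e-y_{e+1})\le0$. Admissibility is the statement $\psi_h\ge0$. Thus $\psi_e\ge0$ for $e\le h$, while $\psi_e=0$ for $e>h$.

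The vector $f_h-c^{(h)}$ equals $a_h-\frac12$ in the last $h$ periods and zero elsewhere. Its squared norm is $(a_h-\frac12)^2N_h=I_h$. By (3), $\sum_{e\le h}(y_e-1)\psi_e=0$. The terms are first nonpositive and then nonnegative, so every partial sum is at most zero. Using (3) with $c$,
$$\|f_k(y)-c\|^2\le I_L\quad\text{for all }k,\text{ with equality for }k=0\text{ and }k\ge h.\tag{8}$$
Since $\tau(y)=ha_h\zeta^{L-h}/L$, Lemma 1 gives $V^*\ge B_h$.

For the adaptive statement, first let $\phi<\infty$. Consider the submodel $(\theta,\mu)=\xi(y,-c)$ with prior $\xi\sim\mathcal N(0,\nu)$, and condition on any external randomisation. Treatment in each period is a function of earlier outcomes. Multiplying the conditional densities period by period therefore gives a likelihood proportional to
$$\exp\Big\{-\tfrac12\sum_i\|Y_i-\xi(f_{k_i}(y)-c)\|^2\Big\},$$
where the realised sequences $k_i$ are functions of the data. By (8), the posterior of $\xi$ is normal with precision at most $1/\nu+GI_L$. The Bayes risk for $\tau(\theta)=\xi\tau(y)$ is thus at least $\tau(y)^2/(1/\nu+GI_L)$. Let $\nu\to\infty$.

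If $\phi=\infty$, also give the cluster effects independent $\mathcal N(0,\phi')$ priors. As $\phi'\to\infty$, the corresponding norms of the finitely many vectors in (8) converge to their values at $\gamma=1/T$. ∎

**Proof of Theorem 1(iii).** Put $v=(1-\chi)/2$. Then $V_+\le2(1+\chi)V_0=4(1-v)V_0$. The identity
$$(k+1)(1-\gamma k)(1-\gamma)^2-k(1-\gamma k-\gamma)(1+\gamma)^2=(1-\gamma-2\gamma k)^2$$
shows that $k\zeta^{-k}/\sqrt{N_k}$ is nondecreasing in $k$. Also $a_h\sqrt{N_h}=\frac12\sqrt{N_h}+\sqrt{I_h}$. Hence, for admissible $h$,
$$\frac{V_-}{V_+}\ge\frac{(\sqrt{N_h}+2\sqrt{I_h})^2}{16\,I_L(1-v)}.\tag{9}$$

*Step 1: $n=L$.* Take $h=L$ and use $I_L\le N/3$. Then (9) is at least $(2+\sqrt3)^2/16>0.87$.

*Step 2: a reduction for $3\le n<L$.* Take $h=\lfloor1/(2\gamma)\rfloor+1\in\{n,n+1\}$, and put $\omega=2\gamma h-1\in(0,2\gamma]$. Then $\omega\le1/3$. This is clear if $\gamma\le1/6$, and otherwise $h=3$ and $\gamma\le1/5$. Since $\gamma h\le2/3$, we have $a_h<3/2$. If $h=n+1\ge4$, then $(\omega-\gamma)a_h\le3\gamma/2\le\gamma(h-1)/2$. So $h$ is admissible in either case.

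Using $\gamma\ge\omega/2$ and $\omega\le1/3$,
$$\frac{N_h}{N_*}=\frac{1-\omega^2}{1-\gamma^2}\ge1-\frac{9\omega}{35},\qquad
\frac{4I_h}{N_*}=\frac{\frac76+\frac\omega6(3-3\omega+\omega^2)-\frac23\gamma^2(1+\omega)}{1-\gamma^2}\ge\frac76+\frac\omega3 .$$
The function $\sqrt{1-9\omega/35}+\sqrt{7/6+\omega/3}$ is concave, and is larger at $1/3$ than at $0$. So (7) and (9) give
$$\frac{V_-}{V_+}\ge\frac{3(1+\sqrt{7/6})^2}{16(1-d)(1-v)}\ge\frac{0.8112}{\{1-(d+v)/2\}^2}.$$
This exceeds $6/7$ provided that
$$d+v\ge0.055.\tag{10}$$

*Step 3: proof of (10) for $n\ge4$.* Here $\gamma\le1/7$. Put
$$J=L-n,\quad r=1/\zeta,\quad z=r^J,\quad \beta=\Big(\frac{1+\sigma}{1-\sigma}\Big)^{1/2},\quad Z=\beta z .$$
Then $P_{n+i}=\beta^2r^{2i-1}$ for $1\le i\le J$, and $r/(1-r^2)=N_*$. For $0\le i\le J$, summation by parts gives
$$\sum_{j>i}\pi_{n+j}(j-i)=\beta^2N_*(r^{2i}-z^2),\qquad \sum_{j>i}\pi_{n+j}(\zeta^{j-i}-1)=\beta^2r^i(r^i-z).$$
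In the same way,
$$\sum_i\pi_{n+i}r^i=1-\frac{\beta^2r(1-z^3)}{1+r+r^2}.$$
Now $v=\sum_{i<j}\pi_{n+i}\pi_{n+j}\{(j-i)/N-(\zeta^{j-i}-1)\}$. Also $\sum_{i<j}\pi_{n+i}\pi_{n+j}(j-i)=\sum_kP_k(1-P_k)$. Combining these identities,
$$v=\beta Z-Z^2-\frac{r\,(\beta^3Z-Z^4)}{1+r+r^2}-\Big(\frac1{N_*}-\frac1N\Big)\sum_kP_k(1-P_k).\tag{11}$$

We bound the terms as follows.

- We have $r/(1+r+r^2)\le1/3$ and $Z\le\beta$.
- Since $3/4\le\beta^2\le4/3$, concavity gives $\beta-\beta^3/3\ge0.6415$.
- Since $1/N\ge4\gamma$ and $\sum_kP_k(1-P_k)\le J/4$, the last term subtracted in (11) is at most $\gamma J/48$.
- We have $d\ge\ell^3-\ell/49$ and $\ell+\gamma J=(1+\sigma)/2\le4/7$.

Therefore
$$d+v\ge\ell^3+H(Z)-\tfrac1{84},\qquad H(Z)=0.6415Z-Z^2+Z^4/3 .$$
It suffices to show that $\ell^3+H(Z)\ge0.067$. We have $Z^2=rP_L<1$. Also $\gamma J\le1/2$ and $\log\zeta\le2\gamma/(1-\gamma^2)$, so $Z\ge\sqrt{3/4}\,\mathrm e^{-49/48}>0.3$.

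On $[0.3,0.6]$, $H$ is concave and exceeds $0.068$ at both ends.

For $Z\in[0.6,1]$, note that $\operatorname{artanh}t-t$ is increasing and $\sigma<\gamma$. Hence
$$\log Z=\operatorname{artanh}\sigma-2J\operatorname{artanh}\gamma\le\sigma-2\gamma J=2\ell-1 .$$
Thus $\ell^3\ge(1+\log Z)^3/8$. The right side is convex on this interval, and its tangent at $\mathrm e^{-1/4}$ gives $\ell^3\ge0.2708Z-0.1583$. So
$$\ell^3+H(Z)\ge R(Z)=Z^4/3-Z^2+0.9123Z-0.1583 .$$
On $[2^{-1/2},1]$, $R$ is convex, with $R(0.8)>0.06807$ and $|R'(0.8)|<0.0051$. Hence $R>0.067$ there. On $[0.6,2^{-1/2}]$ it is concave, and $R(0.6)>0.072$. This proves (10) for $n\ge4$.

*Step 4: proof of (10) for $n=3$.* Here $1/7<\gamma\le1/5$ and $L\in\{4,5\}$. Put $\delta=1/N-(\zeta-1)$. It equals $1/4$ at $\gamma=1/7$ and has derivative $(1-3\gamma)^{-2}-2(1-\gamma)^{-2}>0$. So $\delta\ge1/4$.

If $L=4$, then $v=\delta P_4(1-P_4)$. Both
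$$P_4=\frac{(1-3\gamma)(1-\gamma)}{3\gamma(1+\gamma)}\quad\text{and}\quad d=\frac{(1-3\gamma)(1-4\gamma)(1-5\gamma)}{1-\gamma^2}$$
decrease in $\gamma$. The following values are rounded down.

| $\gamma$ | $1/7$ | 0.15 | 0.16 | 0.175 | 0.2 |
|---|---|---|---|---|---|
| $d$ | 0.071 | 0.056 | 0.038 | 0.018 | 0 |
| $P_4(1-P_4)/4$ | 0 | 0.021 | 0.042 | 0.057 | 0.061 |

On each subinterval, $d$ is at least its right-end value, and $P_4(1-P_4)$ is at least the smaller of its end values. This gives (10).

If $L=5$, then $\gamma\le1/6$, so $\zeta^2-\zeta\le14/25<7/12\le1/N$. Hence $2/N-(\zeta^2-1)\ge\delta$, and $v\ge\delta P_5(1-P_5)$. Since $P_5=P_4/\zeta^2$ lies between $(5/7)^3$ and $9/16$, we get $v>0.057$.

*Step 5: $n=2<L$.* Here $L=3$ and $1/5<\gamma\le1/4$.

If $\gamma\le0.218$, then $4I_3/N_3=1+8\gamma^2/(3-9\gamma)<1.367$. So $a_3<1.1$, and $h=3$ is admissible. Now (9) gives $V_-/V_+\ge(1+1.367^{-1/2})^2/4>0.86$.

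If $\gamma\ge0.218$, take $h=2$. We have $N=2-4\gamma$, $4I_2=N+2\gamma^2$ and $4I_3=3-9\gamma+8\gamma^2<1.42$. The concave quadratic $N-0.79\cdot4I_3$ is positive at $0.218$ and at $0.25$. Hence $N/(4I_3)\ge0.79$ and $I_2/I_3\ge0.856$. Moreover $0.6\le P_3\le0.831$, and
$$1/N-(\zeta-1)\ge4\gamma-2\gamma/(1-\gamma)>0.314 .$$
So $v>0.044$, and (9) gives
$$\frac{V_-}{V_+}\ge\frac{(\sqrt{0.79}+\sqrt{0.856})^2}{4\times0.956}>0.86 .$$
All cases are now covered. ∎

**Proof of Theorems 2 and 4.** Fix $\eta$ and put $y=x^\eta$. By Lemma 3(b), the deviations of $w$ from its mean are $-\eta\{y_e-\tau(y)\}$. Hence
$$(1-\eta)N=w^\top y=\tau(y)\,\mathbf 1^\top w-\eta Ls_\eta^2,$$
so $\mathbf 1^\top w=D_\eta$. Divide the statistic of Lemma 3(b) by $D_\eta$. It then has $\Gamma=\Gamma_\eta$, and in the truncated rollout it has $G\operatorname{Var}=(1-\eta)^2N/D_\eta^2$.

Conversely, any estimator with $\mathbf 1^\top W=1$ and $\Gamma\le\Gamma_\eta$ satisfies
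$$W^\top y\ge\tau(y)-\Gamma_\eta s_\eta=(1-\eta)N/D_\eta.\tag{12}$$
Lemma 1 with centre $0$ and $A=N$ gives the formula for $F_0$. With centre $c$ and $A=I_L\le N/3$, it gives $F\ge3F_0$.

With pair-specific period effects, an estimator has the form $\sum_j\langle b_j,Y_j-Y_j'\rangle$, summed over pairs. Its variance is $2\sum_j\|b_j\|^2$. Lemma 3(a) and Cauchy–Schwarz give $(W^\top y)^2\le NG\operatorname{Var}/4$. With (12), this yields $F_{\rm pair}\ge4F_0$.

To attain this bound, give each cluster of the truncated rollout a wait-listed partner and apply the same statistic to within-pair differences. This halves the number of treated clusters and doubles the covariance. The estimator is also valid for common period effects, so $F\le4F_0$.

The value $\Gamma_\eta$ is continuous in $\eta$, and $\Gamma_0=0$. If $n<L$ and $\eta\ge P_{n+1}$, then $y_e=1+(1-\gamma n)(1-\eta)/\eta$ for $e>n$. It follows that $\Gamma_\eta\to\sqrt{(L-n)/n}$ as $\eta\to1$.

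For $g\ge\sqrt{(L-n)/n}$, repeat the three lower bounds with $y=\mathbf 1$, for which $W^\top y=1$ and $\|f_k-f_l\|^2=N_{|k-l|}\le N$. For attainment, use sequence $n$ alone and $\langle f_n(\mathbf 1),\bar Y_n-\mu\rangle/N$, with partners as before. This estimator has $\Gamma=\sqrt{(L-n)/n}$. Theorem 4 follows, and $\eta=0$ gives the minima in Theorem 2.

For uniqueness, take $y=x$ and suppose $\gamma(2n-1)\ne1$. Equality in Cauchy–Schwarz requires $\|f_k-f_l\|^2=N$ in every pair $(k,l)$, $k\ge l$. It also requires the estimator to use a common multiple of the vectors $f_k-f_l$.

If $k-l<n$, the squared distance is at most $N_{k-l}<N$. If $k-l\ge n$ and $l\ge1$, the step of (2) at $(k-l+1,1)$ is strictly negative. So every pair is $(k,0)$ with $k\ge n$. The calculation in Lemma 3(b) then shows that uniform weights force the tail sums of the shares to satisfy (5) with $y=x$. Since $x_{e+1}-\gamma X_e>0$, these tail sums equal $P_k$. ∎

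**Proof of Theorem 3.** For $\gamma=1/T$ we have $c_t=(t-1)/T$, which is linear in $t$. So Lemma 1 and (8) still give the lower bound $V_-$.

*The $Q_k$ are nonincreasing.* For $e\ge h$ we have $y_e>1$ and $\psi_e\ge0$. Hence $\lambda_e=\{\psi_e+(1-\gamma)(y_e-1)\}/2>0$. It remains to show that $y_{e+1}-y_e\ge\gamma$ for $h\le e<L$. For $e>h$ this follows from $y_{e+1}=\zeta y_e$.

Suppose that $y_{h+1}<y_h+\gamma$. Extend the linear part of $y$ to $h+1$, and call the result $y'$. Then $\psi_{h+1}(y')>0$, so $\sum_{e\le h+1}(y'_e-1)\psi_e(y')>0$. By (3), this sum equals $(a'-\frac12)^2N_{h+1}-I_{h+1}$, where $a'>\frac12$ is the mean of $y'_1,\dots,y'_{h+1}$. Thus $a'>a_{h+1}$.

Lower these entries by $a'-a_{h+1}$. This increases $\psi_{h+1}$, because $1-\gamma(2h+1)<0$. Hence $h+1$ is admissible, contradicting the choice of $h$.

*The wait-list share is positive.* Direct calculation gives
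$$\|f_h\|^2=a_h^2N_h+I_h-N_h/4=2I_h+\sqrt{I_hN_h}.$$
The expansion used for (7) gives $I_L-I_h\le(1-\gamma h)^3/(12\gamma)$. Since $\gamma h\ge1/2$, this is less than $N_h/4\le\sqrt{I_hN_h}/2$. So $p_0>0$.

*Attainment.* Consider $\sum_kp_k\langle f_k-c,\bar Y_k\rangle$. For $k\ge h$, (1) and (8) give $\langle f_k,c\rangle=\|f_h\|^2/2$. By the choice of $p_0$, it follows that $\sum_kp_k\langle f_k-c,c\rangle=0$. The statistic is therefore free of linear trends. Its exposure weights are
$$w_e=\sum_{k\ge e}p_k\Big\{y_e-\gamma C_k-\tfrac12+\gamma\big(k-e+\tfrac12\big)\Big\},$$
and
$$\frac{w_{e+1}-w_e}{1-p_0}=Q_{e+1}(y_{e+1}-y_e-\gamma)-(Q_e-Q_{e+1})\lambda_e=0 .$$
By (8), both $w^\top y$ and $G\operatorname{Var}$ equal $I_L$. Multiplying the statistic by $\tau(y)/I_L$ gives an unbiased estimator with $G\operatorname{Var}=B_h\le V_-$. Together with the lower bound, this proves the theorem. ∎

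**Proof of Corollary 1.** We have $I_LV_+\le\frac43(X_L/L)^2$, so it suffices to show that $X_L/L<\mathrm e/2$. This is clear if $n=L$.

Otherwise $\gamma\le1/4$, and $n\zeta^{-n}\le1/(\mathrm e\log\zeta)\le1/(2\mathrm e\gamma)$. The function $\zeta^t/t$ increases for $t\ge1/(2\gamma)$, and $1/(2\gamma)<L\le1/\gamma-1$. Therefore
$$\frac{X_L}L\le\frac{\zeta^{1/\gamma-1}}{2\mathrm e(1-\gamma)}\le\frac1{2\mathrm e}\exp\Big(\frac2{1+\gamma}+\frac\gamma{1-\gamma}\Big)<\frac{\mathrm e}2 .$$

Now fix $\phi>0$ and let $T\to\infty$. Then $\gamma T\to1$, $X_L/L\to\mathrm e/2$, $I_L/N\to1/3$ and $Z\to1/\mathrm e$. By (11),
$$\chi\to1-\tfrac43\mathrm e^{-1}+2\mathrm e^{-2}-\tfrac23\mathrm e^{-4}=0.7679\ldots,$$
so $I_LV_+\to2.167\ldots$.

For the lower bound, take $h/T\to0.6$. Then $a_h\to(1+\sqrt{1.3})/2$. Such $h$ are eventually admissible, since the two sides of the condition tend to $0.214\ldots$ and $0.3$. Finally,
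$$I_LB_h\to\{0.3(1+\sqrt{1.3})\,\mathrm e^{0.8}\}^2=2.041\ldots.$$
∎

**Proof of Proposition 1.** Unbiasedness requires $p_L>0$. Take $y_e=1/\sum_{k\ge e}p_k$. Then $\sum_kp_k\|f_k(y)\|^2\le\sum_ey_e$ and $W^\top y=L^{-1}\sum_ey_e$. Cauchy–Schwarz gives $G\operatorname{Var}\ge L^{-2}\sum_ey_e$. The cap gives $y_e\ge L/\{K(L+1-e)\}$, which proves the first claim.

For the second, the previous proof gives $V_+<\mathrm e^2/N$. Also $N\ge L/4$. This follows from $\gamma\le1/(2L-1)$ if $n=L$, and from (7) and $L\le1/\gamma-1$ otherwise. ∎
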